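# Self-correcting multipliers in line-search barrier methods for convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Line-search barrier solvers often compute a primal–dual direction but test only the primal barrier function. To secure convergence, they reset each multiplier so that its complementarity product stays within a factor $\kappa$ of the barrier parameter. We show that the iteration already contains a mechanism that replaces this reset. With the standard fraction-to-the-boundary dual step, of parameter $\tau$, the feasible method converges without resets on convex subproblems with a bounded level set and a positive definite reduced barrier Hessian. For self-concordant subproblems and a fixed Armijo constant, all but $O(1+\min\{\kappa,(1-\tau)^{-1}\}G+\log K_0)$ iterations take unit steps. Here $G$ is the initial scaled barrier gap and $K_0$ measures the error in the initial multipliers. A linear program in four variables shows that neither the factor $(1-\tau)^{-1}$ nor the factor $\kappa$ can be improved in order. A small change in the dual step removes both.

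**Keywords** Linearly constrained optimization · Primal–dual barrier methods · Multiplier safeguards · Complexity

**Mathematics Subject Classification** 65K05 · 90C25 · 90C51 · 90C60

## 1 Introduction

Practical interior-point solvers often treat primal and dual variables very differently. The primal step must decrease a merit function. The dual step is taken almost as far as positivity allows, and no merit function examines it. Yet the multipliers enter the matrix that defines the next direction, so poor multipliers may force very short primal steps.

A clean instance is the feasible method of Birgin et al. (2021) for the problem

$$\text{Minimize } f(x)\ \text{ subject to } Ax=b \text{ and } \ell\le x\le u. \tag{1}$$

Let $\mu$ be the barrier parameter. After each iteration, that method moves every bound multiplier so that its product with the corresponding slack lies in $[\mu/\kappa,\kappa\mu]$. This *reset* comes from Ipopt (Wächter and Biegler 2006), and the convergence proof uses it to bound the matrices. However, both codes take $\kappa=10^{10}$, which leaves the multipliers almost free. We ask whether something else keeps them under control, and how many iterations that control costs.

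Earlier analyses mostly follow two routes. One imposes explicit bounds on the multipliers, as in Yamashita (1998) and Conn et al. (2000). Dezfulian and Wächter (2024) also invoke such a safeguard to pass from the primal to the primal–dual method. The other route lets the multipliers take part in the acceptance of the step, through a primal–dual merit function (Forsgren and Gill 1998; Armand et al. 2000) or a neighborhood of the central path (Wright 1997). For linear programming, Gill et al. (1995) proved convergence of a method with different primal and dual steps.

Complexity bounds for *primal* barrier methods with line searches are classical in the self-concordant case (den Hertog et al. 1992; Boyd and Vandenberghe 2004). Hamad and Hinder (2026) obtained a bound under Lipschitz assumptions instead, and left a purely primal–dual version for future work. We know of no bound independent of $\kappa$ for the combination of a primal merit function and an untested dual step.

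Our results are as follows.

1. If the dual step obeys the fraction-to-the-boundary rule, the reset may be deleted. This holds for convex subproblems with a bounded level set and a positive definite reduced barrier Hessian (Theorem 1). It also holds for nonconvex problems (1) under the hypotheses of Birgin et al. (Theorem 2).
2. In the convex case we bound the number of damped iterations. For self-concordant subproblems the bound does not depend on the dimension, and its leading factor is $\min\{\kappa,(1-\tau)^{-1}\}$. With $\tau$ fixed and a linear decrease of $\mu$, this gives a polynomial long-step method without resets (Corollary 2).
3. The dual rule of Birgin et al. contains a unit-step test that may override the fraction-to-the-boundary rule. With that test as published, our factor is $\kappa$. After a slight tightening of the test, items 1 and 2 apply.
4. Both factors are attained by a linear program in four variables (Theorem 3). Both disappear with the dual rule R3 below.

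The mechanism is that a poor direction repairs the multipliers that caused it. This resembles the self-correction of BFGS matrices, and we borrow from Byrd and Nocedal (1989) the idea of measuring the repair with a potential function.

Section 2 states the method, Section 3 proves the upper bounds, Section 4 constructs the example, and Section 5 discusses limitations.

**Notation** Iteration indices are omitted when a single iteration is considered, and a superscript $+$ marks the next iterate. We set $1/0=\infty$ and $1/\infty=0$.

## 2 The barrier method

Our main proof uses only the concavity of the slacks, so we consider

$$\text{Minimize } f(x)\ \text{ subject to } Ax=b \text{ and } r_i(x)\ge 0,\quad i=1,\dots,N. \tag{2}$$

All functions are twice continuously differentiable on $\mathbb R^n$, each $r_i$ is concave, and $A$ has full row rank. In problem (1), the $r_i$ are the slacks of the finite bounds. We suppose that $\mathcal F_0=\{x: Ax=b,\ r(x)>0\}$ is nonempty.

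For fixed $\mu>0$, the subproblem is to minimize

$$\varphi_\mu(x)=f(x)-\mu\sum_{i=1}^N\log r_i(x)$$

on $\mathcal F_0$, where $\varphi_\mu(x)=+\infty$ if some $r_i(x)\le0$. Its optimality error is

$$E_\mu(x,\lambda,z)=\max\Big\{\big\|\nabla f(x)+A^T\lambda-\textstyle\sum_i z_i\nabla r_i(x)\big\|_\infty,\ \max_i|r_i(x)z_i-\mu|\Big\}.$$

We state the inner iteration without a stopping test.

**Algorithm 1: Inner iterations**

**Input.** $x^0\in\mathcal F_0$, $z^0>0$, $\gamma\in(0,\frac18]$, $\tau\in[\frac12,1)$, $\varepsilon\in[0,\frac12]$, and $\kappa\in[1,\infty]$, such that

$$\chi\overset{\rm def}=\min\{\kappa,1/\varepsilon\}<\infty .$$

Repeat the following steps.

**Step 1 (direction).** Let $H=\nabla^2f+\sum_i z_i\big(\nabla r_i\nabla r_i^T/r_i-\nabla^2r_i\big)$, evaluated at $x$. Choose $\xi\ge0$ such that $H+\xi I$ is positive definite on $\ker A$, with $\xi=0$ if possible. Solve

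$$(H+\xi I)d+A^T\lambda^+=-\nabla\varphi_\mu(x),\qquad Ad=0. \tag{3}$$

Set $\delta_i=\nabla r_i(x)^Td/r_i(x)$ and $\Delta z_i=\mu/r_i(x)-z_i-z_i\delta_i$.

**Step 2 (primal step).** Let $\alpha_{\max}$ be the largest $\alpha\in(0,1]$ with $\alpha\delta_i\ge-\tau$ for all $i$. Set $x^+=x+\alpha d$, where $\alpha$ is the first of $\alpha_{\max},\alpha_{\max}/2,\dots$ such that

$$\varphi_\mu(x+\alpha d)\le\varphi_\mu(x)+\gamma\alpha\nabla\varphi_\mu(x)^Td. \tag{4}$$

**Step 3 (dual step).** Let $\bar\beta$ be the largest $\beta\in(0,1]$ with $z+\beta\Delta z\ge z/2$. Choose $\beta_i\in[\bar\beta,1]$ such that

$$\bar z_i\overset{\rm def}=z_i+\beta_i\Delta z_i\ge\varepsilon\min\{z_i,\mu/r_i(x)\},\qquad i=1,\dots,N. \tag{5}$$

**Step 4 (reset).** Let $z_i^+$ be the projection of $\bar z_i$ onto $[\mu/(\kappa r_i(x^+)),\ \kappa\mu/r_i(x^+)]$. If $\kappa=\infty$, this means $z^+=\bar z$.

It is convenient to scale the multipliers. Put $s_i=r_i(x)z_i/\mu$ and $\bar s_i=r_i(x)\bar z_i/\mu$, so that

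$$\bar s_i=(1-\beta_i)s_i+\beta_i(1-s_i\delta_i). \tag{6}$$

Then (5) reads $\bar s_i\ge\varepsilon\min\{s_i,1\}$. By (6), it holds automatically when $\delta_i\le0$. Step 3 therefore covers the following rules.

- **R1** (Wächter and Biegler 2006). Take the largest common $\beta\in(0,1]$ with $z+\beta\Delta z\ge(1-\tau)z$. Here $\varepsilon=1-\tau$.
- **R2** (Birgin et al. 2021). Apply R1 separately to the lower and upper bounds, checking only indices with $\delta_i>0$. Override both steps by $1$ if $s_i\delta_i\le1$ for all $i$, which is their test (23). This may give $\bar z_i=0$, so $\varepsilon=0$ and $\kappa$ must be finite.
- **R2′.** Proceed as in R2, with the test either deleted or tightened to $s_i\delta_i\le\tau$. Here $\varepsilon=1-\tau$.
- **R3.** Fix $\varepsilon\in(0,\frac12]$ independently of $\tau$, and take the largest common $\beta\in(0,1]$ that satisfies (5).

For problem (1), Algorithm 1 with R2 contains the inner algorithm of Birgin et al., whose default parameters lie in the ranges above.

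Rule R3 accepts the unit step whenever $s_i\delta_i\le1-\varepsilon$ for all $i$. Thus it allows an oversized multiplier to drop by an arbitrarily large factor in one step. Rule R1 allows this only when $\tau$ is close to $1$.

## 3 Global convergence and complexity

Let $F=\varphi_\mu/\mu$ and $\Omega=\{x\in\mathcal F_0:F(x)\le F(x^0)\}$.

**Assumption 1** The function $f$ is convex, $\Omega$ is bounded, and $\nabla^2F(x)$ is positive definite on $\ker A$ for every $x\in\Omega$.

This assumption does not involve the multipliers. It holds for (1) whenever $f$ is convex and the bounds are finite. It implies that $\Omega$ is compact and that the subproblem has a unique solution $x(\mu)$.

Write $\|h\|_x^2=h^T\nabla^2F(x)h$. By compactness and Taylor's theorem, there is $\rho\in(0,\frac13]$ such that

$$F(x+h)\le F(x)+\nabla F(x)^Th+\tfrac34\|h\|_x^2\quad\text{if } x\in\Omega,\ Ah=0,\ \|h\|_x\le\rho. \tag{7}$$

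If $F$ is standard self-concordant, the remainder of its linearization is at most $-\|h\|_x-\log(1-\|h\|_x)$ for $\|h\|_x<1$ (Nesterov 2004, Sect. 4.1). We may then take $\rho=\frac13$. This covers convex quadratic $f$ with affine or concave quadratic $r_i$.

We associate with each iteration the quantities

$$D=-\nabla F(x)^Td,\qquad w=\alpha D,\qquad \underline s=\min\{1,s_1,\dots,s_N\},\qquad \eta=\max_i|s_i-1|.$$

The starting point enters through

$$G=F(x^0)-F(x(\mu)),\qquad K_0=\max_i\max\{s_i^0,1/s_i^0\}.$$

Observe that $H/\mu=\nabla^2f/\mu+\sum_is_i\nabla^2(-\log r_i)$ and $d^T\nabla^2(-\log r_i)d\ge\delta_i^2$. Under Assumption 1 it follows that $\xi=0$, $D=d^THd/\mu$, and

$$s_i\delta_i^2\le D,\qquad \underline s\,\|d\|_x^2\le D,\qquad |\delta_i|\le\|d\|_x. \tag{8}$$

Moreover, by (4) the iterates stay in $\Omega$ and

$$\sum_jw_j\le G/\gamma. \tag{9}$$

The first lemma concerns the primal step.

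**Lemma 1** *Suppose that Assumption 1 holds, and let $v_i=\log(r_i(x^+)/r_i(x))$. Then*

$$\underline sD\le\max\{2w,\,4w^2/\rho^2\}\qquad\text{and}\qquad |v_i|\le v\overset{\rm def}=w+\sqrt{2w}.$$

*Proof* We may suppose that $d\ne0$. By (7) and (8), every step not exceeding

$$\hat\alpha=\min\{1,\ \rho/\|d\|_x,\ D/\|d\|_x^2\}$$

is at most $\alpha_{\max}$ and satisfies (4). Hence $\alpha\ge\hat\alpha/2$. By (8), $w\ge\frac12\min\{\underline sD,\rho\sqrt{\underline sD}\}$, which gives the first claim.

Concavity gives $e^{v_i}\le1+\alpha\delta_i$. Since $f$ is convex and $F(x^+)\le F(x)$,

$$w\ge F(x^+)-F(x)-\nabla F(x)^T(x^+-x)\ge\sum_i(\alpha\delta_i-v_i)\ge\sum_i(e^{v_i}-1-v_i). \tag{10}$$

Each term of the last sum is nonnegative. If $v_i\ge0$, its term is at least $v_i^2/2$, so $v_i\le\sqrt{2w}$. If $v_i=-a<0$, the inequality $e^{-a}\ge(2-a)/(2+a)$ shows that its term is at least $a^2/(2+a)$. Then $a^2\le w(2+a)$, so $a\le w+\sqrt{2w}$. □

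Thus $w$ can be small while $D$ is not only if some $s_i$ is small. The next lemma shows that the dual step raises such components to a level that does not depend on their previous values.

**Lemma 2** *Suppose that Assumption 1 holds. Then, for all $i$,*

$$\bar\beta\ge\frac2{4+D},\qquad \bar s_i\ge\frac{\varepsilon}{4+2D},\qquad |\bar s_i-1|\le(1-\beta_i)\eta+\beta_i\sqrt{(1+\eta)D}.$$

*Proof* By (8), $s_i|\delta_i|\le\sqrt{s_iD}$. Together with (6), this gives the third claim.

Since $\sqrt{s_iD}\le1+s_iD/4$, we have $1-s_i-s_i\delta_i\ge-s_i(1+D/4)$. Hence the step $2/(4+D)$ reduces no multiplier by more than one half. This is the first claim.

If $s_i\ge1/(4+2D)$, the second claim follows from (5). Otherwise, $\sqrt{s_iD}\le\frac12+s_iD/2$ gives

$$1-s_i-s_i\delta_i\ge\tfrac12-s_i(1+D/2)\ge\tfrac14 .$$

Therefore $\bar s_i\ge\bar\beta/4\ge1/(8+2D)\ge\varepsilon/(4+2D)$. □

We combine these estimates by means of the potential $pq$, where

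$$p=\max\Big\{1,\frac1{16\chi\underline s}\Big\},\qquad q=\max\{p,8\eta\}.$$

Note that $pq\ge1$, with equality if and only if $\eta\le\frac18$. Define also the threshold

$$\omega=\frac{10^{-4}}{\max\{\chi,\rho^{-2}\}}.$$

**Lemma 3** *Suppose that Assumption 1 holds.*

I. *If $w<\omega$, then $p^+q^+\le\max\{1,\frac45pq\}$.*

II. *If $w\ge\omega$, then $p^+q^+\le(\frac54)^{7w/\omega}pq$.*

*Proof* Let $y=\max\{1,w/\omega\}$. We have $\omega\le10^{-4}/9$ and $2\omega\le\rho^2$. Lemma 1 gives

$$v\le(\omega+\sqrt{2\omega})\,y\le\frac y{200},\qquad D\le\frac{2\omega y^2}{\underline s}\le32\chi\omega\,py^2\le0.0032\,py^2. \tag{11}$$

The number $s_i^+$ is the projection of $\bar s_ie^{v_i}$ onto $[1/\kappa,\kappa]$, an interval that contains $1$. By Lemma 2,

$$\underline s^+\ge\max\Big\{\frac1\kappa,\frac{\varepsilon e^{-v}}{4+2D}\Big\}\ge\frac{e^{-v}}{\chi(4+2D)}.$$

With (11), this yields

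$$p^+\le\max\{1,\ 0.26\,e^vy^2p\}. \tag{12}$$

Next, $1+\eta\le9q/8$ and (11) give $8\sqrt{(1+\eta)D}\le qy/2$. The projection does not increase the distance to $1$, so Lemma 2 gives

$$8|s_i^+-1|\le e^vq\,(1-\beta_i+\beta_iy/2)+8(e^v-1). \tag{13}$$

In case I we have $y=1$. By (12), (13), and $q\ge1$,

$$p^+\le\max\{1,p/2\},\qquad 8\eta^+\le(9e^v-8-\bar\beta/2)\,q\le(1.046-\bar\beta/2)\,q.$$

If $p\ge2$, then $p^+q^+\le0.523\,pq$. If $p<2$, then $p^+=1$ and $D\le0.0064$. Lemma 2 then gives $\bar\beta\ge0.499$, so $q^+\le\max\{1,\frac45q\}$. This proves I.

In case II, (12) and (13) give $p^+\le e^vy^2p$ and $8\eta^+\le(9e^v-8)yq\le e^{9v}yq$. Hence

$$p^+q^+\le y^4e^{10v}pq\le e^{(4/e+1/20)y}\,pq\le(5/4)^{7y}pq.\qquad\square$$

Call an iteration *regular* if $w<\omega$ and $\eta\le\frac18$.

**Theorem 1** *Suppose that Assumption 1 holds. Then, for every $z^0>0$:*

I. *The number of iterations of Algorithm 1 that are not regular is at most*

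$$J=11+9\log K_0+9\cdot10^4\,\max\{\chi,\rho^{-2}\}\,\frac G\gamma. \tag{14}$$

II. *A regular iteration has $D\le3\omega$, unit primal and dual steps, and $\eta^+\le0.02$. If $\kappa\ge2$, its Step 4 changes nothing.*

III. *We have $x^j\to x(\mu)$, $z_i^j\to\mu/r_i(x(\mu))$, and $E_\mu(x^j,\lambda^j,z^j)\to0$.*

*In particular, these conclusions hold without any reset for rules R1, R2′, and R3.*

*Proof* Consider the nonnegative integer $\Psi=\lceil\log(pq)/\log(5/4)\rceil$. Initially $pq\le8K_0^2$, so $\Psi_0\le11+9\log K_0$.

Let $Y$ be the sum of $w_j/\omega$ over the iterations with $w_j\ge\omega$. There are at most $Y$ such iterations, and $Y\le G/(\gamma\omega)$ by (9). By Lemma 3, each of them increases $\Psi$ by at most $7w_j/\omega+1\le8w_j/\omega$. The remaining iterations do not increase $\Psi$, and each of them that is not regular decreases it by at least one. Hence at most $\Psi_0+9Y$ iterations are not regular, which proves I.

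In a regular iteration $\underline s\ge\frac78$. Lemma 1 and (8) give $D\le16\omega/7$ and

$$\|d\|_x^2\le\tfrac87D\le3\omega\le\rho^2.$$

Thus $|\delta_i|\le0.006$ and $\alpha_{\max}=1$. Since $\frac34\|d\|_x^2\le\frac67D\le(1-\gamma)D$, (7) shows that $\alpha=1$. Also $1-s_i\delta_i\ge0.99\ge s_i/2$, so $\bar\beta=1$. Finally, $\bar s_ie^{v_i}=(1-s_i\delta_i)e^{v_i}\in[0.98,1.02]$, because $v\le1/200$. This proves II.

All late iterations are regular, so $D_j=w_j\to0$ by (9). By (8) and the compactness of $\Omega$, we get $d^j\to0$ and $\delta^j\to0$. The last formula of the preceding paragraph and Lemma 1 then give $\eta_j\to0$. Hence $\{z^j\}$ and $\{H_j\}$ are bounded, and (3) gives

$$\nabla\varphi_\mu(x^j)+A^T\lambda^{j+1}\to0.$$

Every limit point of $\{x^j\}$ is therefore stationary for the subproblem, and so equals $x(\mu)$. Since $A$ has full row rank, $\{\lambda^j\}$ converges to the associated multiplier, and III follows. □

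The factor $\chi$ equals $\min\{\kappa,(1-\tau)^{-1}\}$ for R1 and R2′, and $\kappa$ for R2. For R3 it is at most the fixed constant $1/\varepsilon$. For quadratic programs, Theorem 1 also bounds the time needed to pass the test $E_\mu\le10\mu$ used by Birgin et al.

**Corollary 1** *Suppose that Assumption 1 holds for problem (1), $f$ is quadratic, and $\kappa\in[2,\infty]$. Then Algorithm 1 reaches $E_\mu\le0.02\mu$ within $J+1$ iterations, where $\rho=\frac13$ in (14).*

*Proof* One of the first $\lfloor J\rfloor+1$ iterations is regular. It takes unit steps and Step 4 changes nothing. As $\nabla f$ is affine and each $\nabla r_i$ is constant, (3) shows that the new dual residual is zero. Theorem 1(II) bounds the other part of $E_\mu$. □

The classical long-step argument now applies to the outer iterations. Fix $\theta>1$. After each Step 1, test whether

$$\eta\le\tfrac12\quad\text{and}\quad D\le\tfrac14. \tag{15}$$

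When (15) holds, stop if $3N\mu\le\varepsilon_{\rm tol}$. Otherwise replace $\mu$ by $\mu/\theta$ and restart Algorithm 1 from the current $(x,z)$.

**Corollary 2** *Suppose that $f$ is convex, the feasible set of (2) is bounded, and $\varphi_\mu/\mu$ is standard self-concordant for all $\mu>0$. Suppose that $\chi\le\bar\chi$ in every subproblem. Started from any $x^0\in\mathcal F_0$, $z^0>0$, and $\mu_0>0$, the scheme above returns a feasible point whose objective value is within $\varepsilon_{\rm tol}$ of the optimum. It solves*

$$O\Big(\log K_0+\frac{\bar\chi}\gamma\Big[G+N\log\Big(2+\frac{N\mu_0}{\varepsilon_{\rm tol}}\Big)\Big]\Big)$$

*linear systems, where $G$ and $K_0$ refer to the first subproblem and the hidden constant depends only on $\theta$.*

*Proof* A self-concordant function whose domain contains no line has a positive definite Hessian (Nesterov 2004, Sect. 4.1). Applied on $\{x:Ax=b\}$, this gives Assumption 1 for every subproblem, with $\rho=\frac13$. We use three facts from Boyd and Vandenberghe (2004, Sects. 9.6.3, 11.2.2, and 11.5.2), where $f^*$ is the optimal value and $\tilde F=\varphi_{\mu/\theta}/(\mu/\theta)$:

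- if the Newton decrement $\Lambda$ of $F$ at $x$ is at most $0.68$, then $F(x)-F(x(\mu))\le\Lambda^2$;
- $f(x(\mu))-f^*\le N\mu$;
- $\tilde F(x(\mu))-\min_{\mathcal F_0}\tilde F\le N(\theta-1-\log\theta)$.

Suppose that (15) holds. Since $H/\mu\preceq(1+\eta)\nabla^2F$, we have $\Lambda^2\le(1+\eta)D\le\frac38$. Hence $g=F(x)-F(x(\mu))\le\frac12$. The argument of (10), applied from $x(\mu)$ to $x$, gives $\log(r_i(x)/r_i(x(\mu)))\le\sqrt{2g}\le1$. Consequently,

$$f(x)-f(x(\mu))\le\mu(g+N),\qquad \tilde F(x)-\tilde F(x(\mu))\le\theta g+(\theta-1)N.$$

Thus $f(x)-f^*\le3N\mu$, and the next subproblem starts with $G\le3\theta N$ and $K_0\le2\theta$. Every regular iteration satisfies (15), so it remains to sum $J+1$ over the subproblems. □

For nonconvex $f$, Birgin et al. assume bounded iterates and uniform positive definiteness, and their inertia correction caps $\xi$. Under these hypotheses a more elementary argument removes the reset.

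**Assumption 2** The problem has the form (1), the sequences $\{x^j\}$ and $\{\xi_j\}$ are bounded, and there is $\sigma>0$ such that $h^T(H_j+\xi_jI)h\ge\sigma\|h\|^2$ for all $j$ and all $h\in\ker A$.

**Theorem 2** *Suppose that Assumption 2 holds. Then $E_\mu(x^j,\lambda^j,z^j)\to0$. This includes the case $\kappa=\infty$ with rules R1, R2′, and R3.*

*Proof* By (4), the iterates lie in a compact subset of $\mathcal F_0$, near which $\nabla\varphi_\mu$ is bounded and Lipschitz. By (3), $\nabla\varphi_\mu(x^j)^Td^j\le-\sigma\|d^j\|^2$, so $\{d^j\}$ is bounded. It follows that all steps below some positive constant, independent of $j$, pass both tests of Step 2. Thus $\inf_j\alpha_j>0$, and (4) gives $\sum_j\|d^j\|^2<\infty$. In particular, $\delta^j\to0$.

Once $\|\delta\|_\infty\le\frac12$, we have $1-s_i-s_i\delta_i\ge-\frac32s_i$, so $\bar\beta\ge\frac13$. By (6),

$$|\bar s_i-1|\le\tfrac23\eta+(1+\eta)\|\delta\|_\infty .$$

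Since $s_i^+$ is the projection of $\bar s_i(1+\alpha\delta_i)$ onto $[1/\kappa,\kappa]$, we obtain $\eta_{j+1}\le(\frac23+o(1))\eta_j+o(1)$. Hence $\eta_j\to0$, and $\{H_j+\xi_jI\}$ is bounded. Now (3) gives $\nabla\varphi_\mu(x^j)+A^T\lambda^{j+1}\to0$. Together with $x^{j+1}-x^j\to0$ and $\eta_j\to0$, this proves the claim. □

## 4 A linear program that attains the bound

Consider the problem

$$\text{Minimize } x_1+x_2\ \text{ subject to } x_1+x_2-x_3-x_4=0 \text{ and } x\ge0. \tag{16}$$

Its subproblems satisfy Assumption 1 with $\rho=\frac13$. We construct a run in which each dual step repairs the multipliers of one pair of variables and multiplies those of the other pair by $1-\tau$. Self-correction then takes place at every iteration, but every direction is poor.

**Theorem 3** *There is an absolute constant $c_0>0$ with the following property. Let $\nu,S_0\in(0,c_0]$, $\tau=1-\nu$, $\gamma\in(0,\frac18]$, $\mu>0$, and $\kappa\ge3/(\nu S_0)$. Apply Algorithm 1 to (16) with rule R1, R2, or R2′. There is a starting point with*

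$$K_0\le\frac3{\nu S_0},\qquad 4\log\frac1{S_0}\le G\le5\log\frac1{S_0},$$

*such that every iteration $j\le G/(50\nu)$ has $\eta_j\ge\frac12$ and primal and dual steps smaller than $1$. If, in addition, $S_0\le\nu^2/4$, then $E_\mu(x^j,\lambda,z^j)\ge\frac13$ for these $j$ and every $\lambda$.*

*Proof* Dividing $x$ by $\mu$ leaves the multipliers, the step sizes, $G$, and the dual residual unchanged, so we take $\mu=1$. The constant $c_0$ is chosen small enough for the finitely many estimates below.

Let $t$ be the unique number of the form $\tau2^{-l}$, $l\in\mathbb N$, with $20\nu\le t^2<80\nu$. Define

$$c=\frac{2\nu}{t^2}\in\Big(\frac1{40},\frac1{10}\Big],\qquad h(\vartheta)=\vartheta+\frac c\vartheta,\qquad \vartheta_*=\frac12+\frac t2\,h\Big(\frac12\Big).$$

We consider states in which $z$ is constant on each of the pairs $\{1,2\}$ and $\{3,4\}$. One pair is called *light*, with multiplier $z_L$, and the other *heavy*, with multiplier $z_H$. Put

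$$S=x_1+x_2=x_3+x_4,\qquad Z=z_L+z_H,\qquad \pi=z_L/Z.$$

Write the light variables as $S(1\pm u_L)/2$ and the heavy ones as $S(1\pm u_H)/2$, with $u_L,u_H\ge0$. Suppose that $S_0\le S\le\sqrt{S_0}$ and

$$1\le Z\le2,\qquad 1-2\nu\le\frac\pi\nu\le\frac1{1-2\sqrt{S_0}}, \tag{17}$$

$$\Big|\frac{u_L}t-\vartheta_*\Big|\le\frac1{200},\qquad \Big|\frac{u_H}t-\vartheta_*\Big|\le\frac{1-t/4}{200}. \tag{18}$$

We claim that the next state satisfies (17) and (18) with the roles of the pairs exchanged, and that

$$1+3\nu\le S^+/S\le1+5\nu. \tag{19}$$

Below, $o(\cdot)$ refers to $(\nu,S_0)\to0$, uniformly over all such states. Write $u=u_L=\vartheta t$, so that $\vartheta\in[0.49,0.51]$.

*The direction.* Let $\hat z=z+\Delta z$. System (3) says that

$$\hat z=(1+\lambda^+,1+\lambda^+,-\lambda^+,-\lambda^+),\qquad d_i=(1-x_i\hat z_i)/z_i,$$

and that both pairs have the same sum $d_S$ of components of $d$. Since $\hat z_L+\hat z_H=1$,

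$$d_S=\frac{2-S\hat z_L}{z_L}=\frac{2-S\hat z_H}{z_H}=\frac{4-S}Z.$$

Put $k=\pi(4-S)/2=2\nu(1+o(1))$ and $W=2-2k-S=2+o(1)$. Then $S\hat z_L=2-2k$ and $S\hat z_H=-W$.

*The dual step.* On the heavy pair, $s_i\delta_i=1-x_i\hat z_H>1$. Hence $\delta_i>0$ there, and the unit-step tests of R2 and R2′ fail. On the light pair, $\hat z_L>z_L$. All three rules therefore give the common step

$$\beta=\frac{\tau z_H}{z_H-\hat z_H}\le2S<1. \tag{20}$$

This step changes $z_H$ to $\nu z_H$, and $Z$ to $Z^+=Z+\beta(1-Z)$. Thus $\max\{1,(1-\beta)Z\}\le Z^+\le Z$. The heavy pair becomes light, with $\pi^+=\nu(1-\pi)Z/Z^+$. Since $\pi\le2\nu$, (17) is preserved, provided that Step 4 changes nothing. We check this below.

*The primal step.* The light components of $d$ are $(1-(1-k)(1\pm u))/z_L$. Since $u$ is of order $\sqrt\nu$, the larger light variable is the only variable that decreases. Its relative rate of decrease is

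$$\bar\delta=\frac{2(u-k(1+u))}{z_LS(1+u)}>1,$$

where we used $z_L\le4\nu$. Write $\alpha=T/\bar\delta$. Then $\alpha_{\max}<1$, and the line search tries $T=\tau,\tau/2,\dots$

The relative change of $S$ is $gT$, where

$$g=\frac{k(1+u)}{u-k(1+u)}=\Big(\frac c\vartheta+o(1)\Big)t.$$

The relative changes of the four variables are $-T$, $aT$, $ga_+T$, and $ga_-T$, where

$$a=\frac{1+u+2g}{1-u},\qquad a_\pm=\frac{2/(1\pm u_H)+W}{2+W}=1+o(1).$$

Let $\psi(y)=y-\log(1+y)$. Since $F=S-\sum_i\log x_i$, we have $F(x+\alpha d)-F(x)=-BT+R(T)$, with

$$B=a-1+g(a_++a_--S)=\Big(2\vartheta+\frac{4c}\vartheta+o(1)\Big)t,$$

$$R(T)=\psi(-T)+\psi(aT)+\psi(ga_+T)+\psi(ga_-T).$$

Condition (4) reads $R(T)/T\le(1-\gamma)B$. The left side increases with $T$, because $R$ is convex and $R(0)=0$. It equals $(1+o(1))t$ at $T=t$ and $(2+o(1))t$ at $T=2t$. On the other hand, the ranges of $\vartheta$, $c$, and $\gamma$ give

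$$1.02\le(1-\gamma)\Big(2\vartheta+\frac{4c}\vartheta\Big)\le1.84.$$

Hence all trials with $T\ge2t$ are rejected, and $T=t$ is accepted. It follows that $S^+/S=1+gt=1+(2/\vartheta+o(1))\nu$, which proves (19).

*The imbalances.* The two light variables exchange their order. Their new imbalance is

$$u^+=1-\frac{(1-t)(1+u)}{1+gt}=t-(1-t)u+gt(1+o(1)).$$

Thus $u^+/t=1-\vartheta+th(\vartheta)+o(t)$. By its definition, $\vartheta_*=1-\vartheta_*+th(\vartheta_*)+o(t)$. Since $\frac12\le h'\le1$ on $[0.49,0.51]$, subtraction and the mean value theorem give

$$\Big|\frac{u^+}t-\vartheta_*\Big|\le\Big(1-\frac t2\Big)\frac1{200}+o(t)\le\frac{1-t/4}{200}.$$

The difference of the heavy variables is multiplied by $1+gtW/(2+W)$, and their sum by $1+gt$. So $u_H/t$ changes by $O(t^2)$, and stays within $1/200$ of $\vartheta_*$. This proves (18) with the roles exchanged.

*The reset.* By (17)–(19), the products of the variables and their multipliers lie in $[\nu S_0/3,\frac12]$, both before and after these steps. This interval is contained in $[1/\kappa,\kappa]$, so Step 4 changes nothing. The claim is proved, and we also have $\eta\ge\frac12$.

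*The count.* Start with $S=S_0$, $u_L=u_H=\vartheta_*t$, $Z=2$, and $\pi=\nu$. Then $K_0\le3/(\nu S_0)$. The minimizer of $F$ is $(2,2,2,2)$, so

$$G=4\log(1/S_0)+4\log4-4+o(1),$$

which gives the stated bounds on $G$. By induction, (17)–(19) hold for all $j\le G/(50\nu)$, because for these indices

$$S_0\le S_j\le S_0e^{5\nu j}\le S_0e^{G/10}\le\sqrt{S_0}.$$

Finally, let $S_0\le\nu^2/4$. By (19) and (20), the dual steps before iteration $j$ sum to at most

$$2\sum_{l<j}S_l\le\frac{2S_j}{3\nu}\le\frac13.$$

Since $Z^+-1=(1-\beta)(Z-1)$, we get $Z_j-1\ge\frac23$. For every $\lambda$, the first and third components of $\nabla f+A^T\lambda-z^j$ sum to $1-Z_j$. One of them therefore has modulus at least $\frac13$. □

For fixed $\gamma$, Theorem 3 has three consequences.

- For R1 and R2′ without resets, the bound (14) is $O(G/(1-\tau))$ on these instances, because $\log K_0\le\log(3/\nu)+G/4$. It is therefore sharp in $G$ and $\tau$ jointly, up to a constant.
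- Take $S_0=c_0$ and $\nu=3/(c_0\kappa)$, with $\kappa$ large. Then $G$ is bounded and there are $\Omega(\kappa)$ damped iterations. So, among bounds that are uniform in $\tau$, the linear dependence on $\kappa$ is sharp. This includes the published rule R2.
- The usual choice $\tau=\max\{0.99,1-\mu\}$ gives $\nu=\mu$ for small $\mu$. Take $S_0=\mu^2/4$ and no resets. Then R1 needs $\Omega(\mu^{-1}\log\mu^{-1})$ iterations to reach $E_\mu\le10\mu$. From the same point and with the same $\tau$, R3 needs only $O(\log\mu^{-1})$, by Corollary 1.

## 5 Final remarks

On convex subproblems satisfying Assumption 1, the dual fraction-to-the-boundary rule does the work of a reset with $\kappa$ of order $(1-\tau)^{-1}$. The multipliers may be much worse than this at individual iterations, but the cost of repairing them is bounded in terms of their initial error and the decrease of the barrier function. Letting $\tau$ tend to $1$ weakens this protection at exactly the rate given by Theorems 1 and 3. Rule R3 retains it without additional factorizations or function evaluations per dual step.

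The results assume exact arithmetic and feasible iterates, and the constants have not been optimized. They do not cover the filter and restoration mechanisms of Ipopt. Theorem 3 is asymptotic and concerns one subproblem with a specially chosen starting point; we do not claim that a default run reaches that point. For nonconvex objectives we remove the reset only under Assumption 2. Whether its uniform positive definiteness condition can also be dropped is not settled here.
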